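# Estimation Error Reveals Change Points That the Residual Distribution Hides

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common way to look for a change in a regression function is to fit one curve to all the data and scan the residuals. Some changes leave the residual distribution untouched, and they have been regarded as impossible to find this way. We ask whether the joint law of the residuals still contains such a change. For an undersmoothed Nadaraya-Watson fit with a scalar covariate, the answer is decided by $\int\omega^4|\phi(\omega)|^4d\omega$, where $\phi$ is the characteristic function of the noise. If the integral diverges, as for uniform, exponential and discrete noise, the change can be consistently detected and localized from the residuals alone. The signal comes entirely from the estimation error of the fit. If the integral converges and the noise density is positive with regular tails, then no test is consistent once the residuals carry an arbitrarily small recording error. In that case we identify the best limiting power.

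## 1 Introduction

Scanning residuals turns a change point problem for conditional expectations into a univariate one. Nie and Nicolae [1, Appendix A] study this reduction for the Nadaraya-Watson estimator. Suppose the regression function changes from $f_0$ to $f_1$ after a fraction $\rho^*$ of the sample, and let $Z=f_1(X)-f_0(X)$. They show that a residual converges in law to $(\rho^*-1)Z+\epsilon$ before the change and to $\rho^*Z+\epsilon'$ after it, where $\epsilon,\epsilon'$ are the two noise variables. They observe that these limits can coincide,

$$(\rho^*-1)Z+\epsilon\ \sim\ \rho^*Z+\epsilon', \tag{1}$$

and remark that the problem then cannot be solved from the residuals. We call a change satisfying (1) *blind*.

Equation (1) concerns one residual at a time. All residuals, however, share one fitted curve. Can a blind change be recovered from their joint behavior?

Let $\phi_0,\phi_1$ be the characteristic functions of the two noise laws, and define

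$$\lambda(\omega)=\omega^2\left(|\phi_0(\omega)|^2+|\phi_1(\omega)|^2\right),\qquad \mathcal I=\int_1^\infty\lambda(\omega)^2\,d\omega. \tag{2}$$

Our contributions are as follows.

- When $\mathcal I=\infty$, a kernel scan of the residuals detects and localizes a blind change consistently (Theorem 5.1). Residuals from the population fit are exactly i.i.d. in this setting, so the scan succeeds only because the fit is imperfect.
- When $\mathcal I<\infty$, we prove a converse for all procedures, under a positivity and tail condition on the noise and an arbitrarily small recording error (Theorem 5.2). The best limiting power is that of a test between two explicit, equivalent Gaussian measures.

For noise with $|\phi_k(\omega)|\asymp|\omega|^{-\beta}$, the threshold is $\beta=5/4$, and the critical case is detectable.

## 2 Problem Statement

Let $\rho^*\in(0,1)$, $\tau^*=\lceil n\rho^*\rceil$, $I_0=\{1,\dots,\tau^*\}$ and $I_1=\{\tau^*+1,\dots,n\}$. The data follow

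$$y_t=f_k(x_t)+\epsilon_t,\qquad x_t\sim F_X,\quad \epsilon_t\sim F^k_\epsilon,\quad t\in I_k,$$

where all covariates and noise variables are independent. With $K_h=K(\cdot/h)/h$ and $0/0=0$, the pooled fit and its residuals are

$$\hat f(x)=\frac{\sum_tK_h(x-x_t)y_t}{\sum_tK_h(x-x_t)},\qquad \hat\epsilon_t=y_t-\hat f(x_t).$$

Write $\rho_0=\rho^*$, $\rho_1=1-\rho^*$, $\bar f=\rho_0f_0+\rho_1f_1$ and $z_k=f_k-\bar f$. The *oracle residuals* are $e_t=y_t-\bar f(x_t)$. The change is blind exactly when the $e_t$ are i.i.d. We denote their common law by $Q$; it has mean zero. Two families of examples are:

- $\rho^*=1/2$, $Z$ symmetric, and $F^0_\epsilon=F^1_\epsilon$, as in [1];
- any $\rho^*$ and any centered $Z$, with $\epsilon=\rho^*Z'+N$ and $\epsilon'=(\rho^*-1)Z'+N$, where $Z'$ is an independent copy of $Z$ and $N$ is independent centered noise.

The analyst sees only

$$R_t=\hat\epsilon_t+\eta\zeta_t,\qquad t=1,\dots,n,$$

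where the $\zeta_t$ are independent standard normal recording errors. Exact residuals correspond to $\eta=0$. Denote the law of $R$ by $P_{n,\eta}$. The tasks are to test the null that the pairs $(x_t,y_t)$ are i.i.d., and to estimate $\tau^*$.

For lower bounds we use one member of the null, the *control model*. Its pairs are i.i.d. from the mixture of the two regimes with weights $\rho_0,\rho_1$. Its regression function is $\bar f$, and its oracle residuals are also i.i.d. from $Q$. Denote the resulting law of $R$ by $P^\circ_{n,\eta}$.

## 3 Related Work

**Blind changes.** The residual CUSUM is known to miss changes orthogonal to the mean regressor [2]. Pfister, Bühlmann and Peters [3, Example 3.2] give a linear instance of (1) and conclude that the predictors must be consulted. Hallberg Szabadváry [4] constructs a related blind spot for conformal martingales with an oracle score. Mohr and Neumeyer [5] and Mohr and Selk [6] obtain consistency against general changes by marking each residual with its covariate. Our procedure has no access to the covariates. To our knowledge, neither recovery of a blind change from fitted residuals nor a lower bound covering all functions of those residuals has been established before.

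**Residual empirical processes.** The first-order effect of estimating the regression function is well understood [7], and our Lemma A.6 is a quantitative expansion of that type. The effect cancels in change point statistics under the null [8]. It can also lower the variance of estimated functionals of the noise law [9]. We show that under a blind change it survives and carries the location of the change.

**Techniques.** Change point statistics based on characteristic functions appear in [10]. The second moment method for Gaussian mixtures is standard [11]. Bounded divergence between an exchangeable law and a product law is known for mean-field models [12] and permutation mixtures [13]. Theorem 5.2 is in the same spirit, although the residual vector has no comparably explicit density.

## 4 Methodology

This section motivates and defines the scan. Let $\xi=\hat f-\bar f$. To first order, replacing $e_t$ by $e_t-\xi(x_t)$ moves the empirical characteristic function of block $k$ by

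$$-i\omega\phi_k(\omega)\int e^{i\omega z_k(x)}\xi(x)\,dF_X(x).$$

The two blocks read the same error $\xi$ through different functions $z_0$ and $z_1$. Since $\sqrt n\,\xi$ resembles white noise, the blocks differ at frequency $\omega$ by a random amount with variance of order $\lambda(\omega)/n$. Ordinary sampling variance is of order $1/n$. We therefore look for excess variance over many frequencies.

Fix a cutoff $J=J_n\ge2$. We use one of two weights, each normalized so that $\int w^2=1$:

$$\text{flat: } w\propto 1_{[J/2,J]},\qquad\quad\text{matched: } w\propto\lambda\,1_{[1,J]}.$$

The flat weight needs no knowledge of the model. The matched weight needs only the noise laws.

Let $\mathcal H$ be the space of complex functions with the real inner product $\langle u,u'\rangle=\mathrm{Re}\int u\,\overline{u'}\,w\,d\omega$. Let $\Psi(r)\in\mathcal H$ be the function $\omega\mapsto e^{i\omega r}$, and let $\bar\Psi=n^{-1}\sum_t\Psi(R_t)$. Define

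$$D(t)=\frac1{\sqrt n}\sum_{s\le t}\left(\Psi(R_s)-\bar\Psi\right),\qquad \hat v=\|w\|_1-\|\bar\Psi\|^2,\qquad T(t)=\|D(t)\|^2-\frac{t(n-t)}{n^2}\hat v. \tag{3}$$

> **Algorithm 1** High-frequency residual scan.
>
> **input:** $R_1,\dots,R_n$, weight $w$, level $\alpha$.
>
> **pre-compute:** the Gram matrix with entries $\int\cos(\omega(R_s-R_t))\,w(\omega)\,d\omega$, and from it $T(1),\dots,T(n)$.
>
> **detection:** reject if the permutation p-value of $\max_tT(t)$ is at most $\alpha$.
>
> **localization:** return $\hat\tau=\arg\max_tT(t)$.

Under the null the $R_t$ are exchangeable, so the test has level $\alpha$ for every $n$.

## 5 Theory

This section states both sides of the threshold. They share three assumptions.

**Assumption 1.** *$F_X$ has a positive Lipschitz density on $[0,1]$. The functions $f_0,f_1$ are Lipschitz, $\bar f\in C^2[0,1]$, and $Z$ has a bounded density.*

**Assumption 2.** *The noise laws have mean zero and finite moments of all orders, and at least one has positive variance.*

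**Assumption 3.** *$K$ is a symmetric $C^\infty$ probability density supported in $[-1,1]$, and $h=n^{-\gamma}$ with $1/4<\gamma<1/3$.*

Write $\delta_n=\sqrt n\,h^2$. Assumption 3 gives $\delta_n\to0$, so the effects below are not caused by smoothing bias.

### 5.1 Rough noise

Let $S_n=\int\lambda w\,d\omega$ and $\varpi_n=\min(1,\|w\|_\infty)$.

**Theorem 5.1** (Detection and localization). *Suppose Assumptions 1–3 hold and the change is blind. Use either weight, with $J\to\infty$, $J^3\delta_n\le1$ and $0\le\eta\le1/J$. If $S_n\to\infty$, then:*

*(1) The permutation p-value tends to zero in probability.*

*(2) The estimator satisfies*
$$\frac{|\hat\tau-\tau^*|}{n}=O_p\left(\frac{\varpi_n}{S_n}+\frac1{S_n^2}\right).$$

*Proof.* Given in Section A.1. □

**Corollary 5.1.** *Suppose Assumptions 1–3 hold and the change is blind.*

*(1) If $\mathcal I=\infty$, consistent detection and localization are possible for every sequence $\eta_n\to0$, including $\eta_n=0$.*

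*(2) Suppose $\int_{J/2}^J(|\phi_0|^2+|\phi_1|^2)\ge cJ^{1-2\beta}$ for all large $J$, with $c>0$ and $\beta<5/4$. For exact residuals, the flat weight with $J=\delta_n^{-1/3}$ gives a consistent test, and*
$$|\hat\tau-\tau^*|=O_p\left(nJ^{-\min(3-2\beta,\ 5-4\beta)}\right).$$

*Proof.* For (1), use the matched weight with $J=\min(\delta_n^{-1/3},1/\eta_n)$, so that $S_n^2=\int_1^J\lambda^2\to\infty$. For (2), we have $S_n\ge c'J^{5/2-2\beta}$ and $\varpi_n=\sqrt{2/J}$. □

**Remark 5.1.** Part (2) applies with $\beta=1$ to uniform and centered exponential noise. By Wiener's theorem, it applies with $\beta=0$ to any noise with an atom.

**Remark 5.2.** If the change is not blind, use (3) with a fixed, positive, integrable weight on $\mathbb R$. Since $\|\xi\|_\infty\to0$ in probability, $T(\tau^*)/n$ has a positive limit, while the permuted scan is $O_p(1)$ by Lemma A.2. So when $\mathcal I=\infty$, a Bonferroni combination of the two scans is consistent against *every* change satisfying Assumption 1.

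### 5.2 Smooth noise

Let $q$ be the density of $Q$.

**Assumption 4.** *Each $F^k_\epsilon$ has a density $p_k$ that is bounded away from zero on compact sets and is $C^1$ outside a compact set. For some $r_0$,*
$$\sup_x\int_{|r|>r_0}\frac{p_k'(r-z_k(x))^2+r^2p_k(r-z_k(x))^2}{q(r)}\,dr<\infty.$$

The integral condition holds for Gaussian noise, and also whenever $|p_k'/p_k|$ is bounded near infinity. No smoothness is imposed in the bulk.

We now define the limiting testing problem. Let $\mathbb E_k$ and $\mathrm{Var}_k$ refer to the law of $(X,e)=(x_t,e_t)$ for $t\in I_k$. Let $C_b^2$ denote the bounded functions with two bounded continuous derivatives. For a pair $G=(g_0,g_1)$ of such functions, set

$$A_kg(x)=\mathbb E_k[g'(e)\mid X=x],\qquad AG=\sum_k\rho_kA_kg_k,$$

$$\Gamma(G)=\sum_k\rho_k\mathrm{Var}_k\big(g_k(e)-AG(X)\,e\big). \tag{4}$$

Let $\mu$ be the law of the centered Gaussian process that is linear in $G$ and has variance $\Gamma(G)$. The same formulas in the control model define $\Gamma^\circ$ and $\mu^\circ$. Let $\Pi(\alpha)$ be the power of the most powerful level $\alpha$ test of $\mu^\circ$ against $\mu$.

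**Theorem 5.2** (Impossibility and optimal power). *Suppose Assumptions 1–4 hold, the change is blind, and $\mathcal I<\infty$. Let $0<\alpha<1$.*

*(1) The measures $\mu$ and $\mu^\circ$ are equivalent. In particular, $\Pi(\alpha)<1$.*

*(2) For each fixed $\eta>0$, the laws $P_{n,\eta}$ and $P^\circ_{n,\eta}$ are mutually contiguous. Tests of asymptotic level $\alpha$ under the control model have limiting power at most $\Pi(\alpha)$. Both statements also hold along some sequence $\eta_n\to0$.*

*(3) For every sequence $\eta_n\to0$, there are tests of asymptotic level $\alpha$ under the control model whose power tends to $\Pi(\alpha)$.*

*(4) In the setting of (2), if $\rho^*\ne1/2$, no estimator of the change fraction is consistent in both the model and its time reversal.*

*Proof.* Given in Section A.2. □

**Remark 5.3.** Under Assumptions 1–4, a blind change is therefore consistently detectable for every vanishing recording error **if and only if $\mathcal I=\infty$**. Both cases occur:

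- For $\phi_k(\omega)=(1+\omega^2)^{-\beta/2}$, the change is detectable exactly when $\beta\le5/4$.
- For $p_k(r)\propto\exp(-|r|^a)$ with $0<a\le1$, we have $\phi_k(\omega)\asymp|\omega|^{-1-a}$, so it is detectable exactly when $a\le1/4$.

In the second family, the Fisher information for location is infinite for all $a\le1/2$. The two thresholds are thus different.

### 5.3 An example

Let $X$ be uniform on $[0,1]$, $f_1(x)=-f_0(x)=2x-1$ and $\tau^*=n/2$. Let the common noise be symmetric, with variance $\sigma^2$ and characteristic function $\phi$. Reflecting the covariates exchanges the two regimes, so all fitted residuals have exactly the same marginal law at finite $n$.

For $g(r)=\cos(\omega r)$, $G=(-g,g)$ and $\omega\in\{\pi,2\pi,\dots\}$, direct integration in (4) gives

$$\frac{\Gamma(G)}{\Gamma^\circ(G)}=1+\left(\tfrac13+\sigma^2\right)\omega^2\phi(\omega)^2+2\omega\phi(\omega)\phi'(\omega)-\tfrac72\phi(\omega)^2.$$

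For Gaussian noise with $\sigma=0.1$ and $\omega=3\pi$, this is about $11$. The contrast between the two halves then has about eleven times its null variance. Taking $\omega\asymp1/\sigma$ shows that $\Pi(\alpha)\to1$ as $\sigma\to0$. Gaussian noise rules out consistency, but it permits power arbitrarily close to one.

## 6 Discussion

Whether a blind change can be found from the residuals depends on the roughness of the noise. Three limitations remain.

First, we treat a scalar covariate. The proofs use the smoother only through Lemma A.5 and its invariance to reordering the data, so that lemma is what an extension must supply. Second, we do not claim that the localization rates are optimal.

Third, the impossibility statement does not cover $\eta=0$. Exact residuals can carry arithmetic information about the covariates. With a box kernel, for instance, they satisfy $\sum_tN_t\hat\epsilon_t=0$, where the integer $N_t$ counts the covariates within $h$ of $x_t$. We do not know whether the recording error can be dropped for smooth kernels.

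## A Technical Proofs

This appendix proves the two theorems, each followed by its supporting lemmas. Section A.3 collects the facts about the smoother that both proofs use.

**Notations.** Constants $c,C$ depend only on the model, $K$ and $\gamma$. Let $k(t)$ be the block containing $t$. Write $\tilde e_t=e_t+\eta\zeta_t$, so that $R_t=\tilde e_t-\xi(x_t)$, and let $g^\eta(r)=\mathbb Eg(r+\eta\zeta_1)$. The inner product of $L^2(F_X)$ is $\langle\cdot,\cdot\rangle_X$. Define

$$W_n(a)=n^{-1/2}\sum_t\big(a(x_t)e_t-\mathbb E[a(x_t)e_t]\big).$$

Fix $\iota>0$ so small that $n^{6\iota}=o(nh^3)$ and $n^{1+2\iota}h^4\to0$. Let $\partial=[0,h]\cup[1-h,1]$, $L=n^{2\iota}/h$, and $b=C\big(n^\iota(nh)^{-1/2}+h1_\partial\big)$ for a large constant $C$. Then

$$\|b\|_\infty\le Ch,\qquad \sqrt n\,\mathbb Eb(X)^2+\sqrt L\,\|b\|_\infty\le C\delta_n,\qquad nL\,\mathbb Eb(X)^4\to0. \tag{5}$$

Lemma A.5 provides an event $\mathcal E_n$, of probability tending to one, on which $|\xi|\le b$.

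### A.1 Proof of Theorem 5.1

*Proof.* Abbreviate $\tau=\tau^*$, $S=S_n$ and $\varpi=\varpi_n$. The vectors $V_t=\Psi(\tilde e_t)-\mathbb E\Psi(\tilde e_t)$ are i.i.d. Let $\Sigma$ be their covariance operator and $v$ its trace. Our choices of $w$ and $J$ give

$$\|w\|_1\le J^{1/2},\quad\|V_t\|\le2J^{1/4},\quad\varpi\ge J^{-1/2},\quad S\le2J^{5/2},\quad n^{-1/2}\le h\le\delta_n\le J^{-3}.$$

The density of $\tilde e_t$ is bounded uniformly in $\eta$. By Plancherel's identity,

$$\mathbb E\langle\Psi(\tilde e_1),\Psi(\tilde e_2)\rangle^2\le C\|w\|_2^2,\qquad \mathbb E\langle\Psi(\tilde e_1),u\rangle^2\le C\|w\|_\infty\|u\|^2.$$

Hence

$$\|\Sigma\|_{\rm HS}\le C,\qquad\|\Sigma\|_{\rm op}\le C\varpi. \tag{6}$$

On $\mathcal E_n$ we have

$$\|\Psi(R_t)-\Psi(\tilde e_t)\|\le CJ^{5/4}h. \tag{7}$$

Since $v=\|w\|_1-\|\mathbb E\Psi(\tilde e_1)\|^2$, it follows that $\hat v-v=O_p(J^{3/2}h)=O_p(J^{-1/2})$.

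*Step 1: expansion at the change point.* Apply Lemma A.6 to $\cos(\omega r)$ and $\sin(\omega r)$, and integrate the squared remainders against $w$. The resulting remainder has norm $O_p(J^{9/4}\delta_n)$, so

$$D(\tau)=B-\rho_0\rho_1W+O_p(J^{-3/4}). \tag{8}$$

Here $B=n^{-1/2}\sum_t(1_{t\le\tau}-\tau/n)V_t$ and $W(\omega)=W_n(a_\omega)$, with

$$a_\omega(x)=i\omega e^{-\eta^2\omega^2/2}\left(\phi_0(\omega)e^{i\omega z_0(x)}-\phi_1(\omega)e^{i\omega z_1(x)}\right).$$

Since $|a_\omega|^2\le2\lambda(\omega)$, we have $\mathbb E\|W\|^2\le CS$. Also $\mathbb E\|B\|^2\le J^{1/2}$ and $\mathbb E\langle\Sigma B,B\rangle\le\|\Sigma\|_{\rm HS}^2$. Therefore

$$\|D(\tau)\|=O_p(J^{5/4}),\qquad\langle\Sigma D(\tau),D(\tau)\rangle=O_p(1+\varpi S). \tag{9}$$

*Step 2: the shape of the scan.* We treat $t\ge\tau$; the other side is symmetric. Write $t=\tau+m$, $N=n-\tau$ and $\theta=m/N$. Define

$$U_m=\sum_{j\le m}V_{\tau+j},\qquad H_m=U_m-\theta U_N,\qquad M_m=\|U_m\|^2-mv.$$

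Let $\mathcal F$ be generated by the unordered collections of triples $(x_s,y_s,\zeta_s)$ in the two blocks. Given $\mathcal F$, the order within each block is uniform, while $\hat f$, $D(\tau)$ and $U_N$ are fixed.

The vector $\sqrt n\,(D(t)-(1-\theta)D(\tau))$ is the partial sum of the $\Psi(R_s)$ in block 1, centered at their block mean. By (7) and Lemma A.2, uniformly in $m$,

$$D(t)=(1-\theta)D(\tau)+n^{-1/2}H_m+O_p(J^{5/4}h).$$

Lemma A.2 also gives $\max_m\|H_m\|=O_p(\sqrt n\,J^{1/4})$. So the last error changes $\|D(t)\|^2$ by $O_p(J^{5/2}h)=O_p(J^{-1/2})$. We now use the identities

$$\frac{t(n-t)}{n^2}=(1-\theta)^2\frac{\tau(n-\tau)}{n^2}+\frac{m(1-\theta)}n,$$

$$\|H_m\|^2-m(1-\theta)v=M_m-2\theta\langle H_m,U_N\rangle-\theta^2M_N.$$

They yield, uniformly in $m$,

$$T(t)=(1-\theta)^2T(\tau)+Y_m+O_p(J^{-1/2}), \tag{10}$$

where

$$Y_m=\frac{2(1-\theta)}{\sqrt n}\langle D(\tau),H_m\rangle-\frac{2\theta}n\langle U_N,H_m\rangle+\frac{M_m-\theta^2M_N}n.$$

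*Step 3: the fluctuations.* The sequence $M_m$ is a martingale, and $\mathbb EM_m^2\le C(m^2+mJ)\le Cmn$ by (6). By Doob's inequality, the maximum over $m\le m'$ of the squared last term of $Y_m$ has expectation at most $Cm'/n$.

For the first two terms, let $u$ be $D(\tau)$ or $n^{-1/2}U_N$, and let $\hat\Sigma=N^{-1}\sum_{s\in I_1}V_s\otimes V_s$. Lemma A.2 gives

$$\mathbb E\Big[\max_{m\le m'}\langle u,H_m\rangle^2/n\ \Big|\ \mathcal F\Big]\le C\,\frac{m'}n\,\langle\hat\Sigma u,u\rangle.$$

We have $\|\hat\Sigma-\Sigma\|_{\rm HS}=O_p(\sqrt{J/n})$ and $J^3\le\sqrt n$. Thus (6) and (9) imply $\langle\hat\Sigma u,u\rangle=O_p(1+\varpi S)$. Summing these bounds over dyadic ranges of $m$ gives

$$\max_{m\ge m_0}\frac nm|Y_m|=O_p\left(\sqrt{(1+\varpi S)\,n/m_0}\right), \tag{11}$$

with tail bounds uniform over deterministic choices of $m_0$.

*Step 4: conclusion.* Take $m_0=\lceil\kappa n(1+\varpi S)/S^2\rceil$ with $\kappa\ge1$. The right side of (11) is then $O_p(S/\sqrt\kappa)$, and $J^{-1/2}n/m_0\le S/\kappa$. On the event $T(\tau)>\delta S$, Equation (10) gives

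$$\min_{m\ge m_0}\frac nm\big(T(\tau)-T(\tau+m)\big)\ge\delta S-O_p(S/\sqrt\kappa).$$

Choose $\delta$ small using Lemma A.1, and then choose $\kappa$ large. This proves (2).

For (1), permute all $n$ observations uniformly at random. The $\tilde e_t$ remain i.i.d., and the whole sample becomes exchangeable. Steps 2 and 3 then apply to a single block, with $\tau=0$ and $D(0)=0$. They show that the permuted maximum is $O_p(1)$. The observed maximum tends to infinity in probability by Lemma A.1. Hence the expected p-value tends to zero. □

**Lemma A.1.** *Under the conditions of Theorem 5.1, $\lim_{\delta\downarrow0}\limsup_n\mathbb P(T(\tau)\le\delta S)=0$.*

*Proof.* The mean of $\|B\|^2$ is $v\tau(n-\tau)/n^2$, and its variance is at most $C(\|\Sigma\|_{\rm HS}^2+J/n)\le C$. So (8) gives

$$T(\tau)=\rho_0^2\rho_1^2\|W\|^2-2\rho_0\rho_1\langle B,W\rangle+o_p(S).$$

We first show that $\langle B,W\rangle=o_p(S)$. Expand it as a double sum over observations. The off-diagonal part is centered, with variance at most $C\|\Sigma\|_{\rm op}S$. The diagonal part has variance at most $CJ^{1/2}S/n$. Thus the variance is $O(S)$.

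To bound the mean, let $\psi=\sum_k(|\phi_k|^2+|\phi_k'|^2)$. We have

$$\mathbb E_k[e^{i\omega e}e\mid X]=e^{i\omega z_k(X)}\big(z_k(X)\phi_k-i\phi_k'\big),\qquad|\mathbb E_ke^{i\omega e}|\le|\phi_k|.$$

So $|\mathbb E[V_t(\omega)e_t\mid x_t]|\le C\sqrt{\psi(\omega)}$. Let $\mathcal J$ be $[J/2,J]$ for the flat weight and $[1,J]$ for the matched weight. Applying Cauchy-Schwarz twice,

$$|\mathbb E\langle B,W\rangle|\le C\int\sqrt{\lambda\psi}\,w\le CS^{1/2}\Big(\int_{\mathcal J}\psi^2\Big)^{1/4}.$$

Let $u$ be the real or imaginary part of $\phi_k$. The functions $u,u',u''$ are bounded, so integration by parts gives

$$\int_{\mathcal J}u'^4\le C+C\Big(\int_{\mathcal J}u^2\Big)^{1/2}\Big(\int_{\mathcal J}u'^4\Big)^{1/2}.$$

Hence $\int_{\mathcal J}u'^4\le C(1+\int_{\mathcal J}u^2)$. For either weight, $\int_{\mathcal J}\sum_k|\phi_k|^2=\int_{\mathcal J}\lambda/\omega^2\le CS$. It follows that $\int_{\mathcal J}\psi^2\le C(1+S)$, and the mean is $O(S^{3/4})$.

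It remains to bound $\|W\|^2$ from below. Because $Z$ has a density, $\sup_{\omega\ge1}|\mathbb Ee^{i\omega Z}|<1$. Together with $\eta J\le1$, this gives $\mathbb E|a_\omega(X)|^2\ge c\lambda(\omega)$ on $[1,J]$. Conditioning on the covariates and using Assumption 2 gives $\mathbb E|W(\omega)|^2\ge c\lambda(\omega)$.

Apply the Berry-Esseen theorem to whichever of the real and imaginary parts of $W(\omega)$ has the larger variance. Since $|a_\omega|^2\le2\lambda(\omega)$, we obtain, wherever $\lambda(\omega)>0$,

$$\mathbb P\big(|W(\omega)|^2\le2\delta\lambda(\omega)\big)\le C(\sqrt\delta+n^{-1/2}).$$

If $\|W\|^2<\delta S$, the frequencies at which this event occurs have mass at least $1/2$ under the probability measure $\lambda w\,d\omega/S$. Markov's inequality gives $\mathbb P(\|W\|^2<\delta S)\le2C(\sqrt\delta+n^{-1/2})$. □

**Lemma A.2.** *Arrange fixed vectors $v_1,\dots,v_N$ of a Hilbert space in uniformly random order. Let $H_m$ be the sum of the first $m$, centered at the overall mean. Then*
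$$\mathbb E\max_{m\le m'}\|H_m\|^2\le C\,\frac{m'}N\sum_j\|v_j\|^2.$$

*Proof.* We have $\mathbb E\|H_m\|^2\le(m/N)\sum_j\|v_j\|^2$, and $H_m/(N-m)$ is a martingale. Doob's inequality handles $m\le N/2$. Reversing the order handles the remaining indices. □

### A.2 Proof of Theorem 5.2

For a signed measure, $\|\cdot\|_1$ denotes the total variation norm. Let $\nu=Q*N(0,\eta^2)$, and define the following function of $R$:

$$\mathbb G_n(G)=n^{-1/2}\sum_t\big(g_{k(t)}(R_t)-\nu g_{k(t)}\big).$$

By Cauchy-Schwarz, $\mathcal I<\infty$ implies $\phi_k\in L^2$, so $p_k\in L^2$. The density $q$ is bounded below on compact sets. With Assumption 4, this gives

$$\sup_x\int\frac{(1+r^2)\,p_k(r-z_k(x))^2}{q(r)}\,dr<\infty. \tag{12}$$

*Proof.* Part (1) is Lemma A.4.

For (2), fix $\eta>0$. By Lemma A.6, in either model,

$$\mathbb G_n(G)=n^{-1/2}\sum_t\big(g^\eta_{k(t)}(e_t)-Qg^\eta_{k(t)}\big)-W_n(AG^\eta)+n^{-1/2}\sum_t\big(g_{k(t)}(\tilde e_t)-g^\eta_{k(t)}(e_t)\big)+o_p(1). \tag{13}$$

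The first two terms converge to the process defined by (4), evaluated at $G^\eta$. The third is uncorrelated with them, and its covariance is the same in both models. So for any finite list $\mathbf G$ of pairs, the limit laws $\mu_\eta$ and $\mu_\eta^\circ$ of $\mathbb G_n(\mathbf G)$ are the images of $\mu$ and $\mu^\circ$ under one common Markov kernel.

For $M>0$, write $\Delta_M(P,P')=\|(P-MP')_+\|_1$. Markov kernels cannot increase this quantity.

Apply Lemma A.3 to both models with a common list $\mathbf G$, obtaining functions $\Phi$ and $\Phi^\circ$. Let $\mu^*$ be the limit law of $\mathbb G_n(\mathbf G)$ under $\nu^{\otimes n}$. Total variation is lower semicontinuous under weak convergence, so

$$\|\mu_\eta-\Phi\mu^*\|_1\le\delta,\qquad\|\mu_\eta^\circ-\Phi^\circ\mu^*\|_1\le\delta.$$

It follows that

$$\limsup_n\Delta_M(P_{n,\eta},P^\circ_{n,\eta})\le\int(\Phi-M\Phi^\circ)_+\,d\mu^*+(1+M)\delta\le\Delta_M(\mu_\eta,\mu_\eta^\circ)+2(1+M)\delta.$$

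Using the Markov kernel and then letting $\delta\to0$ gives

$$\limsup_n\Delta_M(P_{n,\eta},P^\circ_{n,\eta})\le\Delta_M(\mu,\mu^\circ). \tag{14}$$

The same holds with the two models exchanged. The right side does not depend on $\eta$. A diagonal argument therefore gives $\eta_n\to0$ along which both inequalities hold for all rational $M$.

Every test $\varphi$ satisfies $P\varphi\le MP'\varphi+\Delta_M(P,P')$. By (1), the right side of (14) tends to zero as $M\to\infty$, in both directions. This proves mutual contiguity. The power bound follows from the Neyman-Pearson identity

$$\Pi(\alpha)=\inf_{M>0}\{M\alpha+\Delta_M(\mu,\mu^\circ)\}.$$

For (3), note that Lemma A.6 is uniform in $\eta$. So when $\eta_n\to0$, Equation (13) shows that the finite-dimensional laws of $\mathbb G_n$ converge to those of $\mu$ and $\mu^\circ$. Approximate the optimal limiting test in $L^1(\mu+\mu^\circ)$ by continuous $[0,1]$-valued functions of finitely many coordinates, and take a diagonal sequence.

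For (4), the control law is invariant under time reversal. By (2), the original and reversed laws are thus mutually contiguous. An estimator that converges to $\rho^*$ in the first also converges to $\rho^*$ in the second, where the true fraction is $1-\rho^*$. □

The next lemma shows that finitely many linear statistics are nearly sufficient for the whole residual vector.

**Lemma A.3.** *Assume the conditions of Theorem 5.2, and fix $\eta,\delta>0$. In either model, there are a finite list $\mathbf G$ of pairs of $C_b^2$ functions and a bounded Lipschitz function $\Phi\ge0$ such that*
$$\limsup_n\big\|\mathrm{Law}(R)-\Phi(\mathbb G_n(\mathbf G))\,\nu^{\otimes n}\big\|_1\le\delta.$$

*Proof.* Suppose $d,d'\in\mathbb R^n$ are functions of the data $(x_t,y_t)_{t\le n}$. Conditioning on the data and comparing two Gaussian laws gives

$$\|\mathrm{Law}(\tilde e-d)-\mathrm{Law}(\tilde e-d')\|_1\le\mathbb E\min(2,\|d-d'\|_2/\eta). \tag{15}$$

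Let $\ell_t$ be the conditional density of $x_t$ given $e_t$, relative to $F_X$. In the change model, $\ell_t(x)=p_k(e_t-z_k(x))/q(e_t)$ with $k=k(t)$. In the control model it is the weighted average of this expression over $k$. By (12), $\sup_x\mathbb E\ell_t(x)^2\le C$.

*Step 1: averaging out the covariates.* By (15), we may replace $\xi$ by the approximation $\tilde\xi\in\mathcal N$ of Lemma A.5, taken to be a fixed element of $\mathcal N$ off $\mathcal E_n$. We claim that $\tilde\xi(x_t)$ may then be replaced by $\langle\ell_t,\tilde\xi\rangle_X$, at a cost of $o(1)$ in total variation.

Condition on $e=(e_1,\dots,e_n)$. The values $u\in\mathcal N$ with $\mathbb P(\tilde\xi=u\mid e)<\exp(-2L)$ have total probability at most $\exp(-L)$, and we discard them. For any other $u$, the law of the covariates given $(e,\tilde\xi=u)$ has density at most $\exp(2L)$ relative to their product law given $e$.

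Put $U_t=u(x_t)-\langle\ell_t,u\rangle_X$. Under the product law these variables are independent and centered. They are bounded by $2\|b\|_\infty$ and have variances at most $\langle\ell_t,b^2\rangle_X$.

Given $(e,\tilde\xi=u)$, the chi-square divergence of $\eta\zeta-U$ from $\eta\zeta$ satisfies

$$1+\chi^2=\mathbb E\exp(U^\top U'/\eta^2),$$

where $U'$ is a conditionally independent copy of $U$. Take $s\ge1$ with $4s\|b\|_\infty^2\le\eta^2$. Use Jensen's inequality, the density bound for each copy, and $\exp(y)\le1+y+y^2$ for $|y|\le1$. This gives

$$1+\chi^2\le\Big[\exp(4L)\,\mathbb E_{\rm prod}\exp(sU^\top U'/\eta^2)\Big]^{1/s}\le\exp\Big(\frac{4L}s+\frac s{\eta^4}\sum_t\langle\ell_t,b^4\rangle_X\Big).$$

The sum has expectation $n\,\mathbb Eb(X)^4$. By (5), we can choose $s$ so that $L/s$, $s\|b\|_\infty^2$ and $sn\,\mathbb Eb(X)^4$ all tend to zero. Then $\chi^2\to0$ in probability, uniformly over the retained $u$. This proves the claim.

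*Step 2: reduction to finite rank.* Use the decomposition $\xi=n^{-1}\sum_s\chi_s+\xi_{\rm rem}$ of Lemma A.5. Since $\ell_t$ is a probability density, $\tilde\xi-\xi$ contributes at most $n^{-1/2}$ to the Euclidean norm of the shift on $\mathcal E_n$. The contribution of $\xi_{\rm rem}$ is also negligible, because Minkowski's inequality gives

$$\mathbb E\sum_t\langle\ell_t,b'\rangle_X^2\le Cn\,(\mathbb Eb'(X))^2\to0.$$

Let $u_1,u_2,\dots$ be the orthonormal polynomials of $F_X$. Let $\ell_t^\perp$ be the component of $\ell_t$ orthogonal to $u_1,\dots,u_m$. By independence and Lemma A.5(3),

$$\mathbb E\sum_t\Big\langle\ell_t^\perp,\ n^{-1}\sum_{s\ne t}\chi_s\Big\rangle_X^2\le C\max_t\mathbb E\|\ell_t^\perp\|_X^2.$$

This tends to zero as $m\to\infty$, uniformly in $n$. The terms $s=t$ contribute at most $n^{-2}\sum_t\|\ell_t\|_X^2\|\chi_t\|_X^2$. That sum is $o_p(1)$, since $\max_t\|\chi_t\|_X^2=O_p(n^\iota/h)$.

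Finally, $n^{-1/2}\sum_s\langle u_j,\chi_s\rangle_X=W_n(u_j)+o_p(1)$ for each $j$. So by (15), at an arbitrarily small asymptotic cost, we may replace $R$ by $\tilde e-d$, where $m$ is fixed and

$$d_t=n^{-1/2}\,\mathbf W^\top l_t,\qquad\mathbf W=(W_n(u_j))_{j\le m},\qquad l_t=(\langle\ell_t,u_j\rangle_X)_{j\le m}.$$

*Step 3: the likelihood ratio.* The density of $\tilde e-d$ relative to $\nu^{\otimes n}$ is $\mathbb E[\mathcal L_n\mid\tilde e]$, where

$$\mathcal L_n=\exp\Big(-\frac{\mathbf W^\top\mathbf W'}\eta-\frac{\mathbf W^\top\hat\Omega\,\mathbf W}{2\eta^2}\Big),\qquad\mathbf W'=\frac1{\sqrt n}\sum_t\zeta_tl_t,\qquad\hat\Omega=\frac1n\sum_tl_tl_t^\top.$$

The vectors $\mathbf W$ and $\mathbf W'$ converge jointly to independent Gaussian vectors, and $\hat\Omega$ converges to the covariance of the second. Thus the weak limit of $\mathcal L_n$ has mean one. Since also $\mathbb E\mathcal L_n=1$, the sequence is uniformly integrable. It can therefore be approximated arbitrarily well in $L^1$ by $F(\mathbf W,\mathbf W')$, with $F\ge0$ bounded and Lipschitz.

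Write $(\mathbf W,\mathbf W')=n^{-1/2}\sum_t\Theta_t$. The $\Theta_t$ are independent, centered, square integrable, and identically distributed within blocks. Given $\tilde e$, the vectors $\Theta_t-\mathbb E[\Theta_t\mid\tilde e_t]$ are independent. By the law of large numbers, their average conditional covariance converges, and the conditional Lindeberg condition holds in probability. Consequently,

$$\mathbb E[F(\mathbf W,\mathbf W')\mid\tilde e]=\Phi\Big(n^{-1/2}\sum_t\mathbb E[\Theta_t\mid\tilde e_t]\Big)+o_p(1),$$

where $\Phi$ is $F$ convolved with a fixed Gaussian law. The error is bounded, so it also vanishes in $L^1$.

Since $\Phi$ is Lipschitz, we may finally approximate the finitely many functions $\mathbb E[\Theta_t\mid\tilde e_t=\cdot\,]$ in $L^2(\nu)$ by centered $C_b^2$ functions. □

**Lemma A.4.** *Under the conditions of Theorem 5.2, $\mu$ and $\mu^\circ$ are equivalent.*

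*Proof.* We use two classical results.

- *Kato-Seiler-Simon* [14, Theorem 4.1]. If $u,m\in L^4(\mathbb R)$, then the Fourier multiplier $m$ followed by multiplication by $u$ is in the Schatten class $\mathfrak S_4$ on $L^2(\mathbb R)$.
- *Feldman-Hájek* [15]. Two centered Gaussian processes indexed linearly by a separable Hilbert space have equivalent laws if their covariance operators are bounded, boundedly invertible, and differ by a Hilbert-Schmidt operator.

Constants do not affect (4). We therefore work in the space $\mathcal G$ of pairs of centered $L^2(Q)$ functions, with $\|G\|^2=\sum_k\rho_kQg_k^2$.

Consider first the change model. We show that $A_k$ extends to an operator in $\mathfrak S_4$ from $L^2(Q)$ to $L^2(F_X)$. Use a smooth cutoff to split $p_k=p^{\rm in}+p^{\rm out}$, where $p^{\rm in}$ has compact support and $p^{\rm out}$ is $C^1$.

After integration by parts, the outer part of $A_k$ has kernel $-(p^{\rm out})'(r-z_k(x))/q(r)$ relative to $Q$. It is Hilbert-Schmidt by Assumption 4.

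The inner part sends $g$ to $\int g'(z_k(x)+r)\,p^{\rm in}(r)\,dr$. It depends on $g$ only through a fixed compact interval. Multiplying $g$ by a smooth cutoff equal to one on that interval is a bounded map from $L^2(Q)$ to $L^2(\mathbb R)$. Up to an isometry, the inner part is this map followed by two operations:

- the Fourier multiplier $m(\omega)=i\omega\int e^{i\omega r}p^{\rm in}(r)\,dr$;
- multiplication by the square root of the density of $z_k(X)$.

That square root is in $L^4$ by Assumption 1. The transform of $p^{\rm in}$ is $\phi_k$ convolved with a Schwartz function. Since $(1+|\omega|)\phi_k\in L^4$, Young's inequality gives $m\in L^4$. Hence $A_k\in\mathfrak S_4$.

The operator $\Lambda_kg(x)=\mathbb E_k[g(e)e\mid X=x]$ is Hilbert-Schmidt by (12). In the control model, $A_k$ and $\Lambda_k$ are weighted averages of these operators, so they lie in the same classes. In either model,

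$$\Gamma(G)=\|G\|^2-2\Big\langle AG,\sum_k\rho_k\Lambda_kg_k\Big\rangle_X+\sum_k\rho_k\mathrm{Var}_k\big(AG(X)\,e\big).$$

The last term is the quadratic form of $A^*\mathcal VA$ for a bounded operator $\mathcal V$. This operator is Hilbert-Schmidt because $A\in\mathfrak S_4$. So each covariance operator is the identity plus a Hilbert-Schmidt operator.

It remains to compare their null spaces. If $\Gamma(G)=0$, then $g_k(e)-AG(X)e$ is almost surely constant in each block. The law of $(X,e)$ is equivalent to the product of $F_X$ and Lebesgue measure. Hence $AG$ is constant, and $G$ is a multiple of $G_*=(\mathrm{id},\mathrm{id})$. Conversely, smooth truncation shows that $AG_*=1$, so $\Gamma(G_*)=0$. The same reasoning applies to $\Gamma^\circ$.

Both processes thus vanish on $G_*$. On its orthogonal complement, both covariances are boundedly invertible by the Fredholm alternative. The Feldman-Hájek theorem completes the proof. □

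### A.3 Properties of the smoother

Both lemmas hold in the change model and in the control model, under Assumptions 1–3. Neither uses (1).

**Lemma A.5.** *There are events $\mathcal E_n$, invariant under reordering the data, with $\mathbb P(\mathcal E_n)\to1$, such that the following hold for large $n$.*

*(1) There is a deterministic set $\mathcal N$ of at most $\exp(L)$ functions, each bounded in absolute value by $b$. On $\mathcal E_n$, we have $|\xi|\le b$ and $\|\xi-\tilde\xi\|_\infty\le1/n$ for some $\tilde\xi\in\mathcal N$.*

*(2) We have $\xi=n^{-1}\sum_t\chi_t+\xi_{\rm rem}$, where $\chi_t$ is a centered random function depending only on observation $t$. On $\mathcal E_n$, $|\xi_{\rm rem}|\le b':=C(h^2+h1_\partial)$. In particular, $\sqrt n\,\mathbb Eb'(X)\le C\delta_n$.*

*(3) We have $\|\chi_t\|_X\le Ch^{-1/2}(1+|e_t|)$, and $\mathbb E\langle a,\chi_t\rangle_X^2\le C\|a\|_X^2$ for all $a\in L^2(F_X)$. For Lipschitz $a$,*
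$$\mathbb E\Big(n^{-1/2}\sum_t\langle a,\chi_t\rangle_X-W_n(a)\Big)^2\le Ch\,\big(\|a\|_\infty+\mathrm{Lip}(a)\big)^2.$$

*Proof.* Write $\xi=\hat g/\hat p$, where

$$\hat p(x)=\frac1n\sum_tK_h(x-x_t),\qquad\hat g(x)=\frac1n\sum_tK_h(x-x_t)\big(y_t-\bar f(x)\big).$$

Then $p_h:=\mathbb E\hat p\ge c$ on $[0,1]$. Since $\sum_k\rho_k\mathbb E_k[e\mid X]=0$, a Taylor expansion gives $|\mathbb E\hat g|\le C(h^2+h1_\partial)$.

By Rosenthal's inequality, the $m$th central absolute moments of $\hat p(x)$ and $\hat g(x)$ are $O((nh)^{-m/2})$ for every $m\ge2$. On the event $n^{-1}\sum_t|y_t|\le C$, both functions are $Ch^{-2}$-Lipschitz. A union bound over a grid of mesh $n^{-2}$ shows that, with probability tending to one, this event holds together with

$$\|\hat p-p_h\|_\infty+\|\hat g-\mathbb E\hat g\|_\infty\le n^\iota(nh)^{-1/2}.$$

Call the joint event $\mathcal E_n$. On it, $|\xi|\le b$.

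On $\mathcal E_n$, the numerator and denominator of $\hat f$, each divided by $n$, have $m$th derivatives bounded by $C_mh^{-m-1}$. Approximate them within $O(n^{-2})$ by Taylor polynomials of degree $\lceil3/\iota\rceil$ on intervals of length $hn^{-\iota}$, with coefficients rounded to multiples of $n^{-2}$. The logarithm of the number of possible approximations is $O(n^\iota h^{-1}\log n)$, which is at most $L$. Take ratios, subtract $\bar f$, and clip to $[-b,b]$. This proves (1).

Let $\chi_t(x)$ be the centered version of $K_h(x-x_t)(y_t-\bar f(x))/p_h(x)$. Then

$$\xi_{\rm rem}=\frac{\mathbb E\hat g}{\hat p}+(\hat g-\mathbb E\hat g)\Big(\frac1{\hat p}-\frac1{p_h}\Big),$$

and (2) follows from $n^{2\iota}/(nh)\le h^2$.

The norm bound in (3) is immediate. Before centering, $|\langle a,\chi_t\rangle_X|\le C(1+|e_t|)(K_h*|a|)(x_t)$, so Young's inequality gives the second bound.

Finally, the ratio of the design density to $p_h$ is $1+O(h)$ off $\partial$. So when $x_t\in[2h,1-2h]$, the uncentered inner product differs from $a(x_t)e_t$ by at most $Ch(1+|e_t|)(\|a\|_\infty+\mathrm{Lip}(a))$. The remaining values of $x_t$ have probability $O(h)$, and there the difference is at most $C(1+|e_t|)\|a\|_\infty$. Summing variances proves the last bound. □

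**Lemma A.6.** *For $g\in C_b^2$, $\eta\ge0$ and $k\in\{0,1\}$,*
$$n^{-1/2}\sum_{t\in I_k}\big(g(R_t)-g(\tilde e_t)\big)=-\rho_kW_n(A_kg^\eta)+\mathrm{Rem},$$
*where $\mathbb E[\mathrm{Rem}^2;\mathcal E_n]^{1/2}\le C\delta_n(\|g'\|_\infty+\|g''\|_\infty)$.*

*Proof.* Work on $\mathcal E_n$. By Taylor's theorem, the left side equals $-n^{-1/2}\sum_{t\in I_k}g'(\tilde e_t)\xi(x_t)$, up to an error of at most $\|g''\|_\infty n^{-1/2}\sum_tb(x_t)^2$. By (5), this error has the required size. Exchanging $\xi$ and $\tilde\xi$ costs at most $\|g'\|_\infty n^{-1/2}$.

For each fixed $u\in\mathcal N$, the sum $n^{-1/2}\sum_{t\in I_k}g'(\tilde e_t)u(x_t)$ has mean $n^{-1/2}|I_k|\langle A_kg^\eta,u\rangle_X$. By Hoeffding's inequality and a union bound, the largest deviation from this mean over $\mathcal N$ has $L^2$ norm at most

$$C\|g'\|_\infty\sqrt L\,\|b\|_\infty\le C\|g'\|_\infty\delta_n.$$

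Since $|I_k|=n\rho_k+O(1)$, we are left with $-\rho_k\sqrt n\,\langle A_kg^\eta,\xi\rangle_X$. The function $A_kg^\eta$ is bounded by $\|g'\|_\infty$ and is $C\|g''\|_\infty$-Lipschitz. Parts (2) and (3) of Lemma A.5, together with $\sqrt h\le\delta_n$, finish the proof. □
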